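\documentclass[reqno,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\Rl}{\mathbb{R}^l}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ell}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\loc}{loc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Stable Singularities of the Free Boundary in\\
Impulse Control of Multidimensional Jump Diffusions}
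\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the continuation region for discounted impulse control of a uniformly
elliptic jump diffusion in $\Rn$, $n\ge2$, with jumps of finite variation, when
an impulse $\xi$ costs $K+\sum_ic_i|\xi_i|$. For bounded coefficients and an
open dense set of coercive Lipschitz running costs, this region is not convex,
and if $n\ge3$ its boundary is not a $C^1$ hypersurface. The obstruction sits
where the set of traded components changes. At the simplest such points, under
nondegeneracy and monotonicity conditions, we find the exact shape of the
boundary. It is $C^1$ and tangent to the optimal impulse, and its opening angle
at scale $\rho$ is $\pi-(\pi+o(1))/\log(1/\rho)$, so it is not $C^{1,\alpha}$
for any $\alpha>0$. These points appear as soon as small proportional costs are
added to a nondegenerate problem with a fixed cost only, and they persist under
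perturbation of the running cost.
\end{abstract}

\section{Introduction}

Consider an $n$-dimensional jump diffusion, $n\ge2$, which a controller may
displace by amounts $\xi_1,\xi_2,\dots$ at stopping times
$\tau_1<\tau_2<\cdots$. Under such a policy $V$ the state follows
\begin{equation}\label{sde}
dX(t)=\mu(X(t^-))dt+\sigma(X(t^-))dW(t)
+\int_{\Rl}j(X(t^-),z)\widetilde N(dt,dz)+\sum_i\delta(t-\tau_i)\xi_i ,
\end{equation}
where $W$ is a Brownian motion and $\widetilde N$ is an independent compensated
Poisson random measure with L\'evy measure $\nu$. The value function is
\begin{equation}\label{value}
u(x)=\inf_V\E_x\Big(\int_0^\infty e^{-rt}f(X(t))\,dt
+\sum_ie^{-r\tau_i}B(\xi_i)\Big).
\end{equation}
We use the standard transaction cost of inventory, cash and portfolio
management: one fixed charge, plus a proportional charge on each component of
$\xi\in\Rn$,
\begin{equation}\label{cost}
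B(\xi)=K+\sum_{i=1}^nc_i|\xi_i|,\qquad K>0,\quad c_i>0 .
\end{equation}

\paragraph{HJB and the Free Boundary}
The value function solves the quasi-variational inequality
\begin{equation}\label{HJB}\tag{HJB}
\max(\Ell u-f,\;u-\M u)=0,\qquad \M u(x)=\inf_{\xi\in\Rn}\big(u(x+\xi)+B(\xi)\big),
\end{equation}
where $\Ell$ is $r$ minus the generator of the uncontrolled process. One waits
in the continuation region $\C=\{u<\M u\}$ and acts on its complement $\A$. To
describe the optimal policy is therefore largely to describe the free boundary
$\partial\C$.

The smoothness of $u$ is well understood. Guo and Wu \cite{GW09} proved that
$u\in W^{2,p}_{\loc}$ for diffusions, and Davis, Guo and Wu \cite{DGW10} showed
that jumps of finite variation cost no regularity. Jumps of infinite variation
and finite horizons are treated in \cite{BEM13,CG13}. For the classical problem
with nonnegative impulses, the $C^{1,1}$ bound goes back to \cite{CF78}.

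Much less is known about $\partial\C$. For Brownian motion on the line with a
piecewise linear convex running cost, $\C$ is an interval \cite{CR78}. In a
portfolio problem with a small fixed cost alone it is asymptotically an
ellipsoid \cite{AMS15}. With fixed and proportional costs together, its shape
has been explored numerically \cite{ARS17}. Nonconvex regions were observed
numerically in \cite{PST15}, for purely proportional costs with transfers
between assets. The closest regularity theorem that we know is Jain's
\cite{Jain15}, for a fixed cost and impulses in the positive cone. It applies
the theory of the obstacle problem where the optimal impulse is interior to the
cone, and it does not describe the local shape at the other points.

It is natural to expect that $\partial\C$ is smooth at least for generic data.
For the classical obstacle problem this is Schaeffer's conjecture, proved for
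$n\le4$ in \cite{FRS20}; see \cite{Kim26,Hu26} for $n=5,6$.

\paragraph{Our work}
We show that for the cost \eqref{cost} this expectation is false. We study
\emph{junctions of order $k$}. These are points of $\partial\C$ at which the
optimal impulse is unique and nondegenerate, moves $n-k$ components, and is on
the verge of moving the other $k$. We work under the assumptions of
\cite{DGW10}.
\begin{itemize}
\item If a junction exists, then $\C$ is not convex. Near a junction of order
at least two, $\partial\C$ is not a $C^1$ hypersurface
(Theorem~\ref{thm rigid}).
\item For bounded coefficients, junctions of all orders $1,\dots,n-1$ exist for
an open dense set of coercive Lipschitz running costs
(Theorem~\ref{thm generic}). So for $n\ge3$ the free boundary is generically
\emph{singular}.
\item At a junction of order one that satisfies a positivity and a monotonicity
condition, $\partial\C$ is $C^1$ but not $C^{1,\mathrm{Dini}}$, and we compute
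its leading term (Theorem~\ref{thm log}). In the metric of the diffusion
matrix, the opening angle of $\C$ at scale $\rho$ is
$\pi-(\pi+o(1))/\log(1/\rho)$. This law does not depend on the dimension, the
costs, the drift or the jumps.
\item Such junctions arise in every dimension $n\ge2$ when small proportional
costs are added to a nondegenerate fixed-cost problem. They cannot be removed
by perturbing or smoothing $f$ (Theorem~\ref{thm small}).
\end{itemize}
For $n=2$ we obtain the failure of $C^{1,\alpha}$ regularity on an open set of
running costs. We do not prove that it is generic there.

The starting point is the observation of \cite{GW09,DGW10} that optimal
impulses land well inside $\C$, where $u$ is smooth. There it gives an upper
bound on $D^2\M u$. We use it to compute $\M u$ near a junction, and find that
$D^2\M u$ jumps across a hyperplane parallel to the optimal impulse. The free
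boundary cannot cross this hyperplane at a positive angle. As in \cite{DGW10},
the integral operator is absorbed into the running cost.

Several tools are borrowed from the obstacle problem: Caffarelli's argument for
directional monotonicity \cite{Caf98}, Weiss's formula \cite{Weiss99}, and the
projection onto quadratic harmonics by which Andersson, Shahgholian and Weiss
\cite{ASW10} detect logarithmic drifts. Blank \cite{Blank01} showed that a
right-hand side which is not Dini continuous can make a free boundary rotate.
Tangential contact with a \emph{fixed} boundary is studied in \cite{SU03}. Ha
and Jeon \cite{HJ26} recently found corners caused by a discontinuous source in
a one-dimensional parabolic switching problem; the weighted height $g$ in
\S\ref{sec proof} is the analogue of their boundary coordinate.

\section{Assumptions and Notations}

Admissible policies are as in \cite{DGW10}: the stopping times are positive and
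increase to infinity, and each impulse is measurable at the time it is applied.
The following hypotheses are in force throughout.
\begin{itemize}
\item[\textbf{(A1)}] $\mu$ and $\sigma$ are Lipschitz with constants $C_\mu$
and $C_\sigma$, and $\sigma\in C^{1,1}_{\loc}$. Moreover
$j(x,\cdot)\in L^1(\nu)$ and $|j(x,z)-j(x',z)|\le C_j(z)|x-x'|$, where
$C_j\in L^1(\nu)\cap L^2(\nu)$.
\item[\textbf{(A2)}] The matrix $A=(a_{ij})=\frac12\sigma\sigma^{\mathsf T}$ is
uniformly positive definite.
\item[\textbf{(A3)}] $f$ is Lipschitz and bounded below.
\item[\textbf{(A4)}] $B$ is given by \eqref{cost}, and $n\ge2$.
\item[\textbf{(A5)}] $r>2C_\mu+C_\sigma^2+\int C_j^2\,d\nu$.
\end{itemize}
Adding a constant to $f$ only adds a constant to $u$. So these hypotheses are
covered by \cite{DGW10}, where $f\ge0$. Note that
$\int|j(x,z)|\nu(dz)\le C(1+|x|)$.

With $\bar\mu=\mu-\int j(\cdot,z)\nu(dz)$, define
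\[
P\phi=\tr(AD^2\phi),\qquad L\phi=-P\phi-\bar\mu\cdot D\phi+r\phi,\qquad
I\phi(x)=\int[\phi(x+j(x,z))-\phi(x)]\,\nu(dz),
\]
so that $\Ell=L-I$. We put $c=(c_1,\dots,c_n)$ and
\[
v=\M u-u,\qquad h=f+Iu+\bar\mu\cdot Du-ru .
\]
Thus $\C=\{v>0\}$, and the equation $\Ell u=f$ reads $Pu=-h$. A \emph{target}
of $x$ is a point $y$ with $\M u(x)=u(y)+B(y-x)$.

Let $\F$ be the set of running costs satisfying (A3), with the topology defined
by $\|f-\tilde f\|_{W^{1,\infty}(\Rn)}$. Objects attached to a second running
cost $\tilde f$ carry a tilde. We write $x=(x',x_n)$, $x_S=(x_i)_{i\in S}$ and
$t^\pm=\max(\pm t,0)$. The symbols $B_R$ and $B'_R$ denote balls in $\Rn$ and
$\R^{n-1}$, $D'$ is the gradient in $x'$, and $\be_1,\dots,\be_n$ is the
standard basis.

\section{Preliminary Results}

We rely on the following facts.

\begin{theorem}[{\cite[\S3, Corollary 4.5, Theorems 5.5 and 5.6]{DGW10}}]
\label{thm DGW}
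The functions $u$ and $\M u$ are Lipschitz, and $\Lip u\le C\Lip f$ with $C$
independent of $B$. Also $Iu$ is continuous, and
$u\in W^{2,p}_{\loc}(\Rn)\cap C^{2,\alpha}_{\loc}(\C)$ for all $p<\infty$ and
$\alpha<1$. We have $u\le\M u$ everywhere, $\Ell u\le f$ almost everywhere, and
$\Ell u=f$ in $\C$.
\end{theorem}

The inequality $\Ell u\le f$ is stated there in the viscosity sense. It
therefore holds at each point where $u$ is twice differentiable. Directly from
the definitions we also have
\begin{equation}\label{stab}
\|\tilde u-u\|_\infty\le r^{-1}\|\tilde f-f\|_\infty,\qquad
\|\tilde v-v\|_\infty\le2\|\tilde u-u\|_\infty .
\end{equation}

\begin{lemma}\label{lem target}
Every point has a target. Moreover $0\le v\le K$, and $v=K$ at every target.
\end{lemma}
\begin{proof}
Targets exist because $u$ is bounded below and $B$ is coercive. The choice
$\xi=0$ gives $v\le K$. If $y$ is a target of $x$, then for every $z\in\Rn$
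\[
u(y)+B(y-x)\le u(z)+B(z-x)\le u(z)+B(z-y)+B(y-x)-K .
\]
Hence $v(y)\ge K$.
\end{proof}

In the next two lemmas $O\Subset O'$ are concentric balls. Part (i) of each is
a quantitative form of the bootstrap in \cite[Theorem 5.5]{DGW10}.

\begin{lemma}\label{lem I}
(i) For $0<\alpha\le1$,
$\|I\phi\|_{C^{0,\alpha}(O)}\le C(\Lip\phi+\|\phi\|_{C^{1,\alpha}(O')})$.

(ii) If $\phi$ is supported in $B_R$, then
$\|I\phi\|_{W^{1,\infty}(\Rn)}\le C_R\|\phi\|_{C^{1,1}(\Rn)}$.
\end{lemma}
\begin{proof}
Fix $x,\bar x$ and let $\psi=\phi-\phi(\cdot+\bar x-x)$. Then
\[
|I\phi(x)-I\phi(\bar x)|\le\int|\psi(x+j(x,z))-\psi(x)|\,\nu(dz)
+\Lip\phi\,\|C_j\|_{L^1(\nu)}|x-\bar x| .
\]
For (i), let $\delta=\dist(O,\partial O')$. The integrand is at most
$[D\phi]_\alpha|x-\bar x|^\alpha|j|$ if $|j|<\delta$, and at most
$2\Lip\phi\,|x-\bar x|\,|j|/\delta$ otherwise.

For (ii), let $\psi_0$ be any Lipschitz function supported in $B_{R+1}$. Then
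$\int|\psi_0(x+j)-\psi_0(x)|\,d\nu\le C_R\|\psi_0\|_{C^{0,1}}$ for all $x$,
because for $|x|>2R+2$ the integrand is at most $2\|\psi_0\|_\infty|j|/|x|$.
Apply this to $\phi$, and to $\psi$ when $|x-\bar x|\le1$.
\end{proof}

\begin{lemma}\label{lem interior}
Let $w\in C^2(O')$ be Lipschitz on $\Rn$, let $\Ell w=g$ in $O'$, and let
$0<\alpha<1$.

(i) $\|w\|_{C^{2,\alpha}(O)}\le
C(\|g\|_{C^{0,1}(O')}+\|w\|_{L^\infty(O')}+\Lip w)$.

(ii) If $g=0$, then $\|w\|_{C^{1,\alpha}(O)}\le C\|w\|_{L^\infty(\Rn)}$.
\end{lemma}
\begin{proof}
(i) We have $Lw=g+Iw$ and $|Iw|\le C\Lip w$ in $O'$. Apply in turn the interior
$W^{2,p}$ estimate, Lemma~\ref{lem I}(i) and the Schauder estimate.

(ii) Let $d(x)=\dist(x,\partial O')$ and $N=\sup_{O'}d|Dw|$. Splitting the
jumps at size $d(x)/2$ gives $|Iw(x)|\le C(N+\|w\|_\infty)/d(x)$. For small
$\eta$, the gradient estimate for $L$ on $B_{\eta d(x)}(x)$ then yields
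$N\le C\eta^{-1}\|w\|_\infty+C\eta(N+\|w\|_\infty)$. Hence
$N\le C\|w\|_\infty$, and the $W^{2,p}$ estimate finishes the proof.
\end{proof}

\begin{lemma}\label{lem C11}
Suppose that $\M u\in C^{1,1}(B_{2R}(x^*))$. Then $u\in C^{1,1}(B_R(x^*))$ and
$h\in C^{0,1}(B_R(x^*))$. Their norms are bounded in terms of the ball, the
coefficients of $\Ell$, $K$, $\Lip f$, $|f(x^*)|$, $|u(x^*)|$ and
$\|D^2\M u\|_{L^\infty(B_{2R}(x^*))}$.
\end{lemma}
\begin{proof}
Almost everywhere on $\A$ we have $D^2v=0$. So $Pv=(h+P\M u)\one_\C$ is
bounded. On smaller balls, $u$ is therefore bounded in $C^{1,1/2}$, and $h$ is
bounded in $C^{0,1/2}$ by Lemma~\ref{lem I}. Since $0\le v\le K$, Harnack's
inequality gives $v\le C\dist(\cdot,\A)^2$ there.

Take $x\in\C\cap B_{3R/2}(x^*)$ and $d=\min(\dist(x,\A),R/8)$. On $B_d(x)$, $u$
differs from the tangent plane of $\M u$ at $x$ by at most $Cd^2$, and $Pu=-h$.
The Schauder estimate gives $|D^2u(x)|\le C$. Thus
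$u\in C^{1,1}(B_{3R/2}(x^*))$, and Lemma~\ref{lem I}(i) with $\alpha=1$ shows
that $h$ is Lipschitz in $B_R(x^*)$.
\end{proof}

The last lemma is the usual nondegeneracy estimate \cite{Caf98}.

\begin{lemma}\label{lem growth}
Let $\phi\in W^{2,p}(B_\rho(x))$, $p>n$. If $\phi(x)>0$ and $P\phi\ge m>0$ in
$\{\phi>0\}$, then
$\sup_{B_\rho(x)}\phi\ge m\rho^2/(2\sup_{B_\rho(x)}\tr A)$.
\end{lemma}
\begin{proof}
The function $\phi-m|\cdot-x|^2/(2\sup\tr A)$ is a subsolution in $\{\phi>0\}$.
Its positive maximum is therefore attained on $\partial B_\rho(x)$.
\end{proof}

\section{Junctions}

If $y$ is a target of $x$, then $|\partial_iu(y)|\le c_i$ for each $i$, with
equality when $y_i\ne x_i$. Equality for an index with $y_i=x_i$ means that
this component is on the verge of being traded.

\begin{definition}
A point $x_0\in\partial\C$ is a \emph{junction of order $k\ge1$} if it has a
unique target $y$, the set $S=\{i:y_i=(x_0)_i\}$ has $k$ elements,
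$|\partial_iu(y)|=c_i$ for all $i$, and $G:=D^2u(y)$ is positive definite. When
$k=1$, the hyperplane $\{x_S=y_S\}$ is called the \emph{interface}.
\end{definition}

Since $y\in\C$, we have $k\le n-1$. The assumptions are invariant under
translations and coordinate reflections. In discussing a junction we may thus
assume
\begin{equation}\label{normal}
x_0=0,\qquad Du(y)=c,\qquad y_S=0,\qquad y_i<0\ \text{ for }i\notin S .
\end{equation}
We set $\ell(x)=K+u(y)+c\cdot(x-y)$ and $U=\ell-u$.

\begin{lemma}[The obstacle at a junction]\label{lem obstacle}
Near $0$ we have $\M u(x)=\ell(x)+\vf(x_S)$, where $\vf$ is convex and
$C^{1,1}$. As $\rho\to0$, the functions $\rho^{-2}\vf(\rho s)$ converge in
$C^1_{\loc}$ to
\[
\vf_0(s)=\min\{\tfrac12z\cdot Gz:\ z\in\Rn,\ z_S\le s\}.
\]
If $S=\{n\}$, then $\vf=0$ for $s\ge0$, and $\vf'(s)-\kappa\min(s,0)$ is
$C^{1,\alpha}$ for every $\alpha<1$, where $\kappa=1/(G^{-1})_{nn}>0$.
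\end{lemma}
\begin{proof}
Let $F(z)=u(y+z)-u(y)-c\cdot z$. The target of $0$ is unique, so the targets of
$x$ tend to $y$ as $x\to0$. For small $x$ and $z$,
\[
u(y+z)+B(y+z-x)=\ell(x)+F(z)+2\sum_{i\in S}c_i(z_i-x_i)^+ .
\]
Since $DF(0)=0$, a small minimizer $z$ must satisfy $z_S\le x_S$. Hence the
formula holds with
\[
\vf(s)=\min\{F(z):|z|\le\delta,\ z_S\le s\},
\]
where $\delta$ is so small that $F$ is uniformly convex on $B_{2\delta}$.

The function $\vf$ is convex because $F$ is. If $z(s)$ is the minimizer and
$t\in\R^S\subset\Rn$ is small, then $\vf(s+t)\le F(z(s)+t)$, with equality at
$t=0$. So $\vf$ is also semiconcave. It is therefore $C^{1,1}$, and
$D\vf(s)=DF(z(s))_S$. The convergence follows from
$F(z)=\frac12z\cdot Gz+o(|z|^2)$ and $|z(s)|\le C|s|$.

Let $S=\{n\}$. If $s\ge0$, then $z(s)=0$. If $s<0$, the constraint is active
and $DF(z(s))=\vf'(s)\be_n$. Thus $\vf'$ is the inverse of the map
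$t\mapsto((DF)^{-1}(t\be_n))_n$. This map is $C^{1,\alpha}$, and its derivative
at $0$ is $(G^{-1})_{nn}$.
\end{proof}

By Lemmas \ref{lem C11} and \ref{lem obstacle}, near a junction
\begin{equation}\label{local}
v=\vf(x_S)+U\ge0,\qquad U\in C^{1,1},\qquad h\in C^{0,1},\qquad
PU=h\ \text{ in }\{v>0\}.
\end{equation}

\begin{theorem}\label{thm rigid}
Let $x_0$ be a junction of order $k$.

(i) If $\partial\C$ is a $C^1$ hypersurface near $x_0$, then $k=1$ and the
tangent plane at $x_0$ is the interface.

(ii) $\C$ is not convex.
\end{theorem}
\begin{proof}
Assume \eqref{normal}. The functions $v$, $\vf$ and $U$ vanish at $0$ together
with their gradients. Along a sequence $\rho\to0$, the functions
$\rho^{-2}U(\rho x)$ converge in $C^1_{\loc}$ to some $U_0$ with bounded second
derivatives. Put $v_0=\vf_0(x_S)+U_0$ and $P_0=\tr(A(0)D^2)$.

\emph{Claim.} Let $\Gamma$ be an open half-space with $0\in\partial\Gamma$.
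Suppose that $P_0U_0=h(0)$ in $\Gamma$ and $v_0=|Dv_0|=0$ on $\partial\Gamma$.
Then $k=1$ and $\partial\Gamma=\{x_S=0\}$.

Let $z(s)$ be the minimizer in the definition of $\vf_0(s)$. As above,
$D\vf_0(s)=(Gz(s))_S$. For $J\subset S$, the minimizer $z^J(s)$ of $z\cdot Gz$
subject to $z_J=s_J$ is linear in $s$. The finitely many closed sets
$\{x:z(x_S)=z^J(x_S)\}$ cover $\Rn$, so one of them contains a relatively open
piece of $\partial\Gamma$. On that piece $U_0$ is a quadratic form, and its
normal derivative is linear.

Choose a quadratic form $Q$ on $\Rn$ with the same Cauchy data on the piece and
with $P_0Q=h(0)$. The function $U_0-Q$, extended by zero across the piece, is a
$C^1$ weak solution of the homogeneous equation, and so it is analytic. Hence
$U_0=Q$ in $\overline\Gamma$.

It follows that $D\vf_0(x_S)$ is an odd function on $\partial\Gamma$. But
$\vf_0$ is nonincreasing in each variable. So its gradient, and hence $\vf_0$
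itself, vanishes on $\partial\Gamma$. This forces $x_S\ge0$ on the hyperplane
$\partial\Gamma$, and therefore $x_S=0$ on it. The claim is proved.

(i) At least one side of the hypersurface lies in $\C$. Let $\Gamma$ be the
tangent half-space on that side. Since $v=|Dv|=0$ on $\partial\C$, the claim
applies.

(ii) Suppose that $\C$ is convex. As $\rho\downarrow0$, the sets $\C/\rho$
increase to an open convex cone $\Gamma\ne\Rn$, and $y\in\Gamma$. We have
$P_0U_0=h(0)$ in $\Gamma$ and $v_0=|Dv_0|=0$ outside $\Gamma$. Since $y_S=0$,
the claim shows that $\Gamma$ is not a half-space.

The derivative $\partial_yv_0=\partial_yU_0$ is $P_0$-harmonic in $\Gamma$,
vanishes on $\partial\Gamma$, and is Lipschitz. Change variables linearly so
that $P_0=\Delta$. The cross-section of $\Gamma$ is a proper convex part of a
hemisphere, so its Dirichlet eigenvalues exceed $n-1$. Hence every term in the
eigenfunction expansion of $\partial_yv_0$ has degree greater than one, and
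$\partial_yv_0=0$.

Every line parallel to $y$ leaves $\Gamma$, so $v_0\equiv0$. Then
$\vf_0(x_S)=-U_0$ is analytic near $y$. This is impossible, because $\vf_0$
vanishes exactly on $\{s\ge0\}$.
\end{proof}

For the finer results we need a version of Caffarelli's directional
monotonicity lemma. Its proof is in the appendix. We write
$v_\rho(x)=\rho^{-2}v(\rho x)$ and $P_\rho=\tr(A(\rho x)D^2)$.

\begin{lemma}\label{lem mono}
In a ball $B_R$, let $A$ be Lipschitz and uniformly positive definite. Let
$v,\vf,U,h$ be any functions that satisfy \eqref{local} with $S=\{n\}$, where
$\vf$ is convex and $C^{1,1}$ and $\inf h>0$. There are $\theta\in(\frac12,1)$
and $\eta_0,\rho_0>0$, depending only on $n$, $R$ and the bounds in these
hypotheses, with the following property.

Let $\rho\le\rho_0$ and $v_\rho(0)\le1$. Let $q\in\Rn$ satisfy
$|q|\le\rho^{-1/2}$ and $q_n=0$. Let $Z\in C(\overline B_1)$ vanish on
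$\{v_\rho=0\}$, and suppose that in $\{v_\rho>0\}$ it is of class
$W^{2,p}_{\loc}$, $p>n$, with $P_\rho Z\le0$. Then
\[
\partial_qv_\rho+Z\ge v_\rho^\theta-\eta_0\ \text{ in }B_1
\quad\Longrightarrow\quad
\partial_qv_\rho+Z\ge\tfrac12v_\rho^\theta\ \text{ in }B_{1/2}.
\]
Suppose in addition that for some $\kappa\ge0$ the function
$\vf'(s)-\kappa\min(s,0)$ is $C^{1,\alpha}$ for all $\alpha<1$. Then the same
holds for $0\le q_n\le1$, with $\rho_0$ depending also on $\vf$.
\end{lemma}

\section{Singularities of the Free Boundary}

\subsection{Generic Running Costs}

Let $\F_c$ be the open set of those $f\in\F$ that are coercive, in the sense
that $f(x)-r\sum_ic_i|x_i|\to\infty$ as $|x|\to\infty$.

\begin{theorem}[Generic singularities]\label{thm generic}
(i) Assume that $\mu$, $\sigma$ and $\int|j(\cdot,z)|\nu(dz)$ are bounded. For
all $f$ in an open dense subset of $\F_c$, the free boundary contains junctions
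of every order $1,\dots,n-1$. For these $f$ the region $\C$ is not convex, and
if $n\ge3$ then $\partial\C$ is not a $C^1$ hypersurface.

(ii) For general coefficients, the set of $f\in\F$ for which $\C$ is bounded
and one of these orders is missing is nowhere dense.
\end{theorem}

Call $f$ \emph{regular} if all minimizing sequences of $u(x)-c\cdot x$ on $\Rn$
converge to one point $y$, and $D^2u(y)$ is positive definite. A minimum point
of $u(x)-c\cdot x$ is its own target. So it lies in $\C$, and the Hessian
exists there.

\begin{lemma}\label{lem regular}
The regular running costs form an open subset of $\F$. Its closure contains
every $f$ for which $T=\{v\ge K/2\}$ is bounded.
\end{lemma}
\begin{proof}
Let $f$ be regular and $\tilde f\to f$. By \eqref{stab} and
Lemma~\ref{lem interior}(i), $\tilde u\to u$ uniformly on $\Rn$ and in $C^2$
near $y$. This proves openness.

Now let $T$ be bounded. If $\bar y$ is a target of $x$, then
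\[
u(x)-c\cdot x\ge u(\bar y)-c\cdot\bar y+K-v(x).
\]
By Lemma~\ref{lem target}, $u(x)-c\cdot x$ therefore attains its minimum at
some $y$ with $v(y)=K$, and it exceeds this minimum by at least $K/2$ outside
$T$. It suffices to find $\tilde f$ arbitrarily close to $f$ such that $y$ is
the only minimum point of $d=\tilde u-u$ on $T$, and $D^2d(y)>0$.

\emph{Step 1: the perturbation.} Fix $\eta\in C_c^\infty(B_1)$ with
$\eta=1-|x|^2$ on $B_{1/2}$ and $0\le\eta\le3/4$ elsewhere. For small $\rho$
and $|a-y|\le\rho/4$, put
\[
t=\rho^4,\qquad \phi(x)=-t\,\eta\Big(\frac{x-a}\rho\Big),\qquad
\tilde f=f+\Ell\phi,\qquad w=d-\phi .
\]
Constants below do not depend on $\rho$ or $a$. By Lemma~\ref{lem I}(ii),
$\|\tilde f-f\|_{W^{1,\infty}}\le C\rho$. We take $\rho$ so small that
$\|d\|_\infty\le K/16$ and $\phi$ is supported in $T$. Then the targets of both
problems lie in $T$, and $\Ell w=0$ in $O=\{v>K/4\}\subset\C\cap\tilde\C$.

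\emph{Step 2: bounds for $w$.} Let $N_\pm=\max_Td^\pm$. We claim that
\begin{equation}\label{wbound}
-N_-\le w\le N_+\quad\text{in }\Rn .
\end{equation}
If $x\in\A$ has target $\bar y$, then
$w(x)=d(x)\le\tilde u(\bar y)+B(\bar y-x)-u(x)=d(\bar y)\le N_+$. In $\C$ we
have $\Ell w\le0$ almost everywhere. The function $\chi=\log(1+|x|^2)$
satisfies $\Ell\chi\ge-C$, by the linear growth of $\bar\mu$, $\sigma$ and
$\int|j|\,d\nu$.

Suppose that $\sup w>N_+$. For small $\ve$ the function $w-\ve\chi$ attains its
maximum in $\C$. At that point $I(w-\ve\chi)\le0$, so Bony's maximum principle
\cite{Bony67} gives $r\max(w-\ve\chi)\le C\ve$. Letting $\ve\to0$ we get a
contradiction. The lower bound in \eqref{wbound} follows by exchanging the two
problems.

Choose $\zeta\in C_c^\infty(O)$ with $0\le\zeta\le1$ and $\zeta=1$ on $T$. Fix
$\ve_0\in(0,1)$ with $\Ell(1-\ve_0\zeta)\ge0$. The functions
$\pm w-N_\pm(1-\ve_0\zeta)$ are nonpositive off the support of $\zeta$, and
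they cannot have a positive maximum in $O$. Hence
\[
-(1-\ve_0)N_-\le w\le(1-\ve_0)N_+\quad\text{on }T .
\]
Since $w-t\le d\le w$, we obtain $N_+=0$ and then $t\le N_-\le t/\ve_0$. In
particular $\|w\|_\infty\le Ct$. Moreover $d=w>-N_-$ on $T\setminus B_\rho(a)$,
so all minimum points of $d$ on $T$ lie in $B_\rho(a)$.

\emph{Step 3: the choice of $a$.} On a fixed ball about $y$,
Lemma~\ref{lem interior} gives $\|w\|_{C^{1,3/4}}\le Ct$ and
$\|w\|_{C^{2,3/4}}\le C$. By interpolation, $|D^2w|\le Ct^{3/4}=C\rho^3$ there.
On $B_{\rho/2}(a)$ we have $D^2\phi=2\rho^2\,\mathrm{Id}$, so $d$ is uniformly
convex on this ball. On $B_\rho(a)\setminus B_{\rho/2}(a)$,
\[
d-d(y)\ge-\tfrac34t+\tfrac{15}{16}t-C\rho t>0 .
\]
It remains to arrange that $Dd(y)=0$, which means
$a=y+\frac{\rho^2}{2t}Dw(y)$. The right side is continuous in $a$, by
\eqref{stab} and the $C^2$ bound on $w$. It lies within $C\rho^2$ of $y$.
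Brouwer's theorem on $\overline B_{\rho/4}(y)$ provides a solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm generic}]
Let $f$ be regular, and put $\ell(x)=K+u(y)+c\cdot(x-y)$. For all $x$ and $z$,
\[
u(z)+B(z-x)\ge K+u(z)+c\cdot(x-z)\ge\ell(x).
\]
Thus $\M u\ge\ell$. On the orthant $Y=y+[0,\infty)^n$ we have $\M u=\ell$, and
$y$ is the only target. Suppose that $Y\cap\C$ is bounded. Take a ray in $Y$
that starts at $y\in\C$ and whose direction has exactly $k$ zero entries,
$1\le k\le n-1$. It meets $\partial\C$, and it does so at a junction of order
$k$.

By Lemma~\ref{lem regular}, the set in (ii) therefore lies in the boundary of
the open set of regular costs. This proves (ii).

In case (i), let $f\in\F_c$. The terms $Iu$ and $\bar\mu\cdot Du$ are bounded,
and $u(x)\le u(0)+B(-x)$. Hence $h\to\infty$ at infinity. For $x\in T$, a ball
$B_\rho(x)$ of fixed radius lies in $\C$. Lemma~\ref{lem growth}, applied to
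$u(x)+1-u$, gives $\inf_{B_\rho(x)}h\le C$. So $T$ is bounded, and the regular
costs are dense in $\F_c$.

Let $f\in\F_c$ be regular and $x\in Y\cap\C$. The function $\ell-u$ is positive
at $x$ and satisfies $\ell-u\le v\le K$. In particular $P(\ell-u)=h$ wherever
$\ell-u>0$. Lemma~\ref{lem growth} gives $\inf_{B_1(x)}h\le C$. So $Y\cap\C$ is
bounded, and all orders occur. The last assertion of (i) follows from
Theorem~\ref{thm rigid}.
\end{proof}

\subsection{The Logarithmic Law}

\begin{definition}
A junction $x_0$ of order one is \emph{monotone} if $h(x_0)>0$ and, for some
unit vector $e$ parallel to the interface,
\begin{equation}\label{T}
\partial_ev(x)/v(x)\to+\infty\qquad\text{as }x\to x_0,\ x\in\C .
\end{equation}
\end{definition}

At a regular point of an ordinary obstacle problem, \eqref{T} holds for every
direction $e$ that points strictly into $\C$. The condition is thus a way of
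saying that the interface crosses the free boundary, without presupposing a
tangent plane.

\begin{theorem}[Optimal regularity at a monotone junction]\label{thm log}
Let $x_0$ be a monotone junction with target $y$ and $S=\{n\}$, and put
\[
\Lambda=1+\frac{a_{nn}(x_0)}{h(x_0)\,\big(D^2u(y)^{-1}\big)_{nn}}>1 .
\]
There are affine coordinates centered at $x_0$, in which $A(x_0)=\mathrm{Id}$
and the interface is $\{x_n=0\}$, such that the following holds near $0$. The
function $\M u$ is affine on $\{x_n\ge0\}$, and $\C=\{x_n>\gamma(x')\}$. The
function $\gamma$ is $C^1$, it satisfies $|D\gamma(x')|\le C/\log(1/|x'|)$, and
\begin{equation}\label{law}
\gamma(x')=\frac{\pi}{\Lambda-1}\,\frac{\Lambda x_1^+-x_1^-}{\log(1/|x'|)}
+O\Big(\frac{|x'|}{\log^{3/2}(1/|x'|)}\Big).
\end{equation}
In particular $D\gamma$ is not Dini continuous at $0$, and
$\gamma(\rho\be_1)+\gamma(-\rho\be_1)\sim\pi\rho/\log(1/\rho)$.
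\end{theorem}

The last relation is the statement about the opening angle, measured in the
$(x_1,x_n)$-plane. We prove the theorem in \S\ref{sec proof}. First we show
that its hypotheses hold in a natural and stable situation.

\subsection{Small Proportional Costs}

Let $u^\ve$ be the value function with $c$ replaced by $\ve c$. These functions
are equi-Lipschitz and bounded below. As $\ve\downarrow0$ they decrease locally
uniformly to a function $u^0$, which we regard as the value function for the
fixed cost alone. We impose two nondegeneracy conditions on it.
\begin{itemize}
\item[\textbf{(F1)}] All minimizing sequences of $u^0$ converge to one point
$y^0$, and $D^2u^0(y^0)>0$.
\item[\textbf{(F2)}] There are $x^*,p\in\Rn$ such that $v^0=K+u^0(y^0)-u^0$
satisfies
\[
v^0(x^*+x)=\tfrac12\big((p\cdot x)^+\big)^2+o(|x|^2).
\]
The set $S=\{i:x_i^*=y_i^0\}$ has $k\ge1$ elements, and $p_i\ne0$ for some
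$i\notin S$.
\end{itemize}
So the free boundary of the fixed-cost problem crosses the coordinate flat
$\{x_S=y^0_S\}$ transversally at a regular point.

\begin{theorem}\label{thm small}
Assume (F1) and (F2). There is $\ve_0>0$ with the following property. If
$0<\ve\le\ve_0$, $\|\tilde f-f\|_\infty\le\ve_0$ and
$\Lip\tilde f\le\Lip f+1$, then the problem with data $(\tilde f,\ve c)$ has a
junction of order $k$. If $k=1$, it has a monotone junction.
\end{theorem}

The admissible $\tilde f$ include Gaussian mollifications of $f$, which are
real analytic.

\begin{proof}
Take any sequence of such data with $\ve\to0$ and $\tilde f\to f$ uniformly. It
suffices to prove the conclusion along a subsequence. Write $u,v,h,B$ for the
corresponding objects. By \eqref{stab}, $u\ge u^0-o(1)$ on $\Rn$ and $u\to u^0$
locally uniformly. By (F1), the targets of points in a bounded set tend
uniformly to $y^0$, and $v\to v^0$ locally uniformly. By
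Lemma~\ref{lem interior}(i), $u\to u^0$ in $C^2$ on a small closed ball $O$
about $y^0$. We may assume that $u$ is uniformly convex on $O$, and that
$x_i^*>y_i^0$ for $i\notin S$.

On a fixed small ball about $x^*$ we have
$\M u(x)=\min_{z\in O}(u(z)+B(z-x))$. As in Lemma~\ref{lem obstacle}, this
function is convex and uniformly semiconcave. If $O$ is small, it is the sum of
an affine function and a function of $x_S$. By Lemma~\ref{lem C11}, $v$ is
bounded in $C^{1,1}$ and $h$ is bounded in $C^{0,1}$ near $x^*$. So $v\to v^0$
in $C^1$ there, and along a subsequence $h\to h^0$ uniformly.

In the limit, $Pv^0=h^0$ in $\{v^0>0\}$. Rescaling at $x^*$ and using (F2), we
find $h^0(x^*)=p\cdot A(x^*)p>0$. Thus $Pv\ge h\ge h^0(x^*)/2$ in the part of
$\C$ that lies in a fixed ball about $x^*$.

Move the origin to $x^*$ and let $v_*=\frac12((p\cdot x)^+)^2$. Choose $q$ with
$q_S=0$ and $q\cdot p\ge1+|p|$. If we fix $\rho$ small and then go far along
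the sequence, $v_\rho$ is as close to $v_*$ in $C^1(\overline B_1)$ as we wish.

Let $y$ minimize $u(z)-\ve c\cdot z$ over $O$. Then $y\to y^0$, $Du(y)=\ve c$
and $D^2u(y)>0$. As in the proof of Theorem~\ref{thm generic}, $y$ is the only
target of each point of the disc $\{x_S=y_S\}\cap B_{\rho/4}$. This disc
contains points tending to $\pm\rho q/(5|q|)$. At those with the plus sign,
$v>0$. At those with the minus sign, $v=0$ by Lemma~\ref{lem growth}, since
$v_*$ vanishes near $-q/(5|q|)$. Hence the disc meets $\partial\C$, at a
junction of order $k$.

Let $k=1$, say $S=\{n\}$. For every $\theta\in(\frac12,1)$ we have
$\partial_qv_*\ge v_*^\theta$ in $B_1$. The constants in Lemma~\ref{lem mono}
are uniform along the sequence. With $Z=0$ it gives
$\partial_qv_\rho\ge\frac12v_\rho^\theta$ in $B_{1/2}$, which implies
\eqref{T}.
\end{proof}

\begin{example}
For every process and discount rate allowed by our assumptions, there are
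running costs satisfying (F1) and (F2) for all $k=1,\dots,n-1$. Let
$\phi=-K((1-|x|^2)^+)^2$. In $B_1$ the function $L\phi$ is Lipschitz, with
boundary values $8Kx\cdot A(x)x>0$. Extend it to a Lipschitz function $g$ that
is nonnegative outside $B_1$, and put $f=g-I\phi$. By Lemma~\ref{lem I}(ii),
$f\in\F$.

We have $\Ell\phi=f$ in $B_1$ and $\Ell\phi\le f$ outside $\overline B_1$. Also
$-K=\phi(0)\le\phi\le0$. The standard verification argument
\cite[Chapter 6]{OS07} gives $u^\ve\ge\phi$. It also shows that resetting the
state to $0$ whenever it is outside $B_1$ costs $\phi(x)+O(\ve)$. Here the
proportional charges have finite expected discounted sum, because the cycles
after the first are i.i.d.\ and the exit positions are integrable. So
$u^0=\phi$. Then (F1) holds with $y^0=0$. Condition (F2) holds at each
$x^*\in\partial B_1$ with $k$ zero coordinates, with $p=-\sqrt{8K}\,x^*$.

For Brownian motion with $A=\mathrm{Id}$ this gives
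$f=4K((n+2)|x|^2-n)-rK(1-|x|^2)^2$ in $B_1$. If $r\le n+2$, the extension can
be chosen radial and convex. So convexity and symmetry of $f$ do not prevent
the singularities.
\end{example}

\section{Proof of Theorem \ref{thm log}}\label{sec proof}

Start from \eqref{normal} and \eqref{local}. Make a linear change of variables
that preserves $\{x_n>0\}$ and turns $A(0)$ into the identity, and divide
$v,\vf,U,h$ by $h(0)$. We keep the same notation. Then \eqref{local}, \eqref{T}
and all the hypotheses of Lemma~\ref{lem mono} hold near $0$, with $h(0)=1$ and
$\kappa=\Lambda-1$. Consequently
\begin{equation}\label{model}
\Delta v=H(x_n)\one_{\{v>0\}}+O(|x|^{1/2})\quad\text{a.e.},\qquad
H(t)=\begin{cases}1,&t>0,\\ \Lambda,&t<0.\end{cases}
\end{equation}
Let $v_*=\frac12(x_n^+)^2$.

\medskip\noindent\emph{Step 1: a cone of monotone directions.}
Differentiating $PU=h$ shows that $\partial_ev=\partial_eU$ is in
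$W^{2,p}_{\loc}(\C)$ near $0$, with $|P\partial_ev|\le C$. Also $Pv\ge h\ge1/2$
there. For a large constant $\lambda_0$, the function
$w=\partial_ev-\lambda_0v$ therefore satisfies
\begin{equation}\label{w}
Pw\le0\quad\text{and}\quad w>0\qquad\text{in }\C\text{ near }0 ,
\end{equation}
where positivity comes from \eqref{T}.

Fix a small $\rho$. We apply Lemma~\ref{lem mono} with $Z=Nw(\rho\,\cdot)$ and
with $q=\be_n$ or $q=\pm\be_i$, $i<n$. Where $v_\rho$ is small, so is
$Dv_\rho$, and the hypothesis holds for any $N\ge0$. On the rest of
$\overline B_1$ the function $w(\rho\,\cdot)$ has a positive minimum, and the
hypothesis holds for large $N$. Since $w\le\partial_ev$, we conclude, with a
new $N$, that
\begin{equation}\label{cone}
|D'v|\le N\partial_ev\quad\text{and}\quad \partial_nv+N\partial_ev\ge0
\qquad\text{near }0 .
\end{equation}

\medskip\noindent\emph{Step 2: $v_\rho\to v_*$ in $C^1_{\loc}$ as $\rho\to0$.}
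Consider Weiss's energy
\[
E(\rho)=\int_{B_1}\big(|Dv_\rho|^2+2Hv_\rho\big)-2\int_{\partial B_1}v_\rho^2 .
\]
The function $\rho\,\partial_\rho v_\rho=x\cdot Dv_\rho-2v_\rho$ vanishes on
$\{v_\rho=0\}$. So integration by parts and \eqref{model} give
\[
\rho E'(\rho)=2\int_{\partial B_1}(x\cdot Dv_\rho-2v_\rho)^2+O(\rho^{1/2}).
\]
Since $E$ is bounded, every limit $v_0$ of $v_\rho$ along a sequence $\rho\to0$
is homogeneous of degree two. It solves $\Delta v_0=H\one_{\{v_0>0\}}$ and
satisfies \eqref{cone}. By Lemma~\ref{lem growth}, $v_0\not\equiv0$.

Let $\Omega=(x\cdot e)\partial_n-x_n\partial_e$, an infinitesimal rotation. By
homogeneity,
\[
\int_{B_1}\Delta v_0\,\Omega v_0
=\int_{\partial B_1}\Omega(v_0^2)-\frac12\int_{B_1}\Omega|Dv_0|^2=0 .
\]
On the other hand $\Delta v_0\,\Omega v_0=H\,\Omega v_0$ almost everywhere.
Integrating over the two half-balls, we get
\[
0=(\Lambda-1)\int_{B_1'}(x\cdot e)\,v_0(x',0)\,dx'
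=\frac{\Lambda-1}2\int_{B_1'}(1-|x'|^2)\,\partial_ev_0(x',0)\,dx' .
\]
By the first inequality in \eqref{cone}, $v_0=0$ on $\{x_n=0\}$. By the second,
$v_0=0$ on $\{x_n\le0\}$. Hence $\Delta v_0=\one_{\{v_0>0\}}$. A nonzero
nonnegative solution of this equation that is homogeneous of degree two is a
polynomial or a rotation of $v_*$ (see \cite{Caf98} or
\cite[Chapter 3]{PSU12}). Therefore $v_0=v_*$.

\medskip\noindent\emph{Step 3: the free boundary is a flat graph.}
Let $m_n=\int_{\partial B_1}x_1^2x_n^2$, and define
\begin{gather*}
b(\rho)=-\frac2{m_n}\int_{\partial B_1}v_\rho\,x_n\,x'\in\R^{n-1},\\
\delta(\rho)=\|v_\rho-v_*+(b(\rho)\cdot x')x_n^+\|_{L^\infty(B_1)},\qquad
\ve(\rho)=|b(\rho)|+\delta(\rho)+\rho^{1/8}.
\end{gather*}
The normalization is such that the first formula, applied to
$v_*-(\bar b\cdot x')x_n^+$, returns $\bar b$. By Step 2, $\ve(\rho)\to0$. Fix
a small $\rho$, write $b,\delta,\ve$ for the values at $\rho$, and let
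$\psi=v_\rho-v_*$. Then $|\psi|\le\ve$ in $B_1$, and
\begin{equation}\label{psi}
\Delta\psi=H(x_n)\big(\one_{\{v_\rho>0\}}-\one_{\{v_*>0\}}\big)+O(\ve^4).
\end{equation}
In particular $\psi\Delta\psi\ge-C\ve^5$. Caccioppoli's inequality gives
$\|D\psi\|_{L^2(B_{3/4})}\le C\ve$.

For $i<n$, the Lipschitz function $\partial_iv_\rho=\partial_i\psi$ satisfies
$|P_\rho\partial_iv_\rho|\le C\rho$ wherever it is nonzero. Its positive and
negative parts are thus weak subsolutions, up to a right-hand side of size
$C\rho$. The local maximum principle \cite[Theorem 8.17]{GT98} gives
$|D'v_\rho|\le C\ve$ in $B_{1/2}$.

We have $\partial_nv_*\ge v_*^\theta$ in $B_1$. By Step 2, Lemma~\ref{lem mono}
therefore applies at scale $\rho/2$ with $Z=0$ and $q=(q',1)$, whenever
$|q'|\le1/(C\ve)$. So $v$ is nondecreasing in all these directions in
$B_{\rho/4}$. It follows that $\C=\{x_n>\gamma(x')\}$ near $0$, where
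\begin{equation}\label{lip}
\gamma(0)=0,\qquad \Lip(\gamma;B'_{\rho/5})\le C\ve(\rho).
\end{equation}

\medskip\noindent\emph{Step 4: linearization.}
Let $\gamma_\rho(x')=\gamma(\rho x')/\rho$, and introduce the weighted height
\[
g_\rho=\int_0^{\gamma_\rho}H(t)\,dt=\gamma_\rho^+-\Lambda\gamma_\rho^- .
\]
In $B_{1/5}$, the main term in \eqref{psi} is supported in the strip
$|x_n|\le C\ve$. Its integral in $x_n$ is $-g_\rho(x')$.

Let $\psi^o(x)=\psi(x',x_n)-\psi(x',-x_n)$. Let $\omega$ be the harmonic
function in $B_{1/5}$ with boundary values $\psi^o$. It is odd in $x_n$, and
$|\omega+(b\cdot x')x_n|\le2\delta$. The difference $\psi^o-\omega$ vanishes on
the boundary of the upper half-ball, and its Laplacian there is at most
$C\one_{\{x_n<C\ve\}}+C\ve^4$ in absolute value. Comparison with a concave
function of $x_n$ gives $|\psi^o-\omega|\le C\ve^2$. For $x_n\le0$ we have
$\psi=v_\rho=O(\ve^2)$, by \eqref{lip} and the $C^{1,1}$ bound. Thus
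\begin{equation}\label{approx}
|\psi-\omega\one_{\{x_n>0\}}|\le C\ve^2\qquad\text{in }B_{1/5}.
\end{equation}

The Laplacian of $\omega\one_{\{x_n>0\}}$ is the measure on $\{x_n=0\}$ with
density $\partial_n\omega$. Fix $a'\in B'_{1/10}$. We test this measure and
$\Delta\psi$ against $\Psi=\eta(x'-a')\zeta(x_n/\sqrt\ve)$. Here $\eta$ is a
standard mollifier on $\R^{n-1}$ of radius $\sqrt\ve$, and
$\zeta\in C_c^\infty(-1,1)$ equals one near $0$. Since
$\|\Delta\Psi\|_{L^1}\le C/\sqrt\ve$, we obtain from \eqref{approx} that
\[
\Big|\int\eta(x'-a')\big(g_\rho(x')+\partial_n\omega(x',0)\big)dx'\Big|
\le C\ve^{3/2}.
\]
Both $g_\rho$ and $\partial_n\omega$ have Lipschitz constant at most $C\ve$
near $a'$. So $g_\rho=-\partial_n\omega(\cdot,0)+O(\ve^{3/2})$. Since
$g_\rho(0)=0$, this gives
\begin{equation}\label{height}
|\partial_n\omega(0)|\le C\ve^{3/2},\qquad
g_\rho(x')=b\cdot x'+O(\delta+\ve^{3/2})\quad\text{in }B'_{1/10}.
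\end{equation}

Taylor's formula for the odd harmonic function $\omega+(b\cdot x')x_n$ yields
\[
\omega=\partial_n\omega(0)x_n-(\bar b\cdot x')x_n+O(\delta|x|^3)
\quad\text{in }B_{1/10},\qquad |\bar b-b|\le C\delta .
\]
Insert this in \eqref{approx} and rescale by a factor $s\le1/10$. In $B_1$ we
get
\[
v_{s\rho}-v_*=-(\bar b\cdot x')x_n^++O(s\delta+s^{-2}\ve^{3/2}).
\]
Therefore, with $C$ independent of $s$,
\begin{equation}\label{iter}
\delta(s\rho)\le Cs\,\delta+Cs^{-2}\ve^{3/2},\qquad
|b(s\rho)-b|\le C\delta+Cs^{-2}\ve^{3/2}.
\end{equation}

\medskip\noindent\emph{Step 5: the slope $b$ dominates.}
Fix $s\le1/10$ with $Cs\le1/4$ and $s^{1/8}\le1/4$. Put $\rho_k=s^k$,
$\beta_k=|b(\rho_k)|$ and $d_k=\delta(\rho_k)+\rho_k^{1/8}$. Both $\beta_k$ and
$d_k$ tend to zero. By \eqref{iter} there is $C_1$ such that for large $k$
\[
d_{k+1}\le\tfrac13d_k+C_1\beta_k^{3/2},\qquad
|\beta_{k+1}-\beta_k|\le C_1(d_k+\beta_k^{3/2}).
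\]
Consider the inequality
\begin{equation}\label{dom}
d_k\le6C_1\beta_k^{3/2}.
\end{equation}
If it holds for one sufficiently large $k$, then
$d_{k+1}\le3C_1\beta_k^{3/2}$ and $\beta_{k+1}=\beta_k(1+O(\beta_k^{1/2}))$. So
it holds for all later $k$.

Suppose instead that \eqref{dom} fails for all large $k$. Then
$d_{k+1}\le d_k/2$, so $d_k$ and $\beta_k$ decay geometrically. By \eqref{lip},
$|\gamma(x')|\le\frac12C_2|x'|^{1+\alpha}$ for some $C_2$ and some
$\alpha\in(0,1)$. Let
\[
O=\{x_n>C_2|x|^{1+\alpha}\}\cap B_R,\qquad
\Theta=x_n+x_n^{1+\alpha/2}-2C_2|x|^{1+\alpha}.
\]
For small $R$ we have $\overline O\setminus\{0\}\subset\C$, and $\Theta\le0$ on
$\partial O\cap B_R$. Moreover
$P\Theta\ge C^{-1}x_n^{\alpha/2-1}-C|x|^{\alpha-1}\ge0$ in $O$. By \eqref{w}
and the maximum principle, $w\ge\Theta/C$ in $O$. Hence $w(t\be_n)\ge t/(2C)$
for small $t$. But $w(t\be_n)\le\partial_ev(t\be_n)=o(t)$ by Step 2. This
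contradiction proves \eqref{dom} for all large $k$. In particular $\beta_k>0$.

For $\rho\in[\rho_{k+2},\rho_{k+1}]$, apply \eqref{lip}, \eqref{height} and
\eqref{iter} at the scale $\rho_k$. We find
$b(\rho)=b(\rho_k)+O(\beta_k^{3/2})$. Thus for all small $\rho$, with
$b=b(\rho)$,
\begin{equation}\label{final}
\rho^{1/8}\le C|b|^{3/2},\qquad \Lip(\gamma;B'_\rho)\le C|b|,\qquad
g_\rho=b\cdot x'+O(|b|^{3/2})\quad\text{on }\overline{B_1'}.
\end{equation}

\medskip\noindent\emph{Step 6: the equation for $b$.}
The functions $x_ix_n$, $i<n$, are harmonic and homogeneous of degree two.
Green's formula therefore gives
\[
\rho\,b'(\rho)=-\frac2{m_n}\int_{\partial B_1}(x\cdot Dv_\rho-2v_\rho)\,x_nx'
=-\frac2{m_n}\int_{B_1}x_nx'\,\Delta v_\rho .
\]
By symmetry $\Delta v_*$ contributes nothing, so we may replace $v_\rho$ by
$\psi$. The first moment in $x_n$ of the main term in \eqref{psi} is
\[
-\int_0^{\gamma_\rho}tH(t)\,dt
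=-\frac12\Big((g_\rho^+)^2+\frac1\Lambda(g_\rho^-)^2\Big).
\]
Replacing the ball by the cylinder over $B_1'$ changes the integral by
$O(|b|^4)$. Using \eqref{final}, we arrive at
\[
\rho\,b'=\Big(1-\frac1\Lambda\Big)\frac1{m_n}
\Big(\int_{B_1'}(x_1^+)^3dx'\Big)|b|\,b+O(|b|^{5/2}).
\]
To evaluate the constant, let $J=\int_0^\infty t^{n+1}e^{-t^2/2}dt$. Integrate
$x_1^2x_n^2$ over $\Rn$ and $(x_1^+)^3$ over $\R^{n-1}$ against the Gaussian
weight $e^{-|x|^2/2}$, in Cartesian and in polar coordinates. This gives
\[
(2\pi)^{n/2}=(n+2)J\,m_n,\qquad
2(2\pi)^{(n-2)/2}=(n+2)J\int_{B_1'}(x_1^+)^3dx' .
\]
So $m_n^{-1}\int_{B_1'}(x_1^+)^3dx'=1/\pi$ in every dimension. With
$t=\log(1/\rho)$ we obtain
\[
\frac{db}{dt}=-\lambda_*|b|\,b+O(|b|^{5/2}),\qquad
\lambda_*=\frac{\Lambda-1}{\pi\Lambda}.
\]
Since $b\to0$ and $\frac d{dt}|b|^{-1}=\lambda_*+O(|b|^{1/2})$, we first get
$|b|^{-1}\sim\lambda_*t$, and then $|b|^{-1}=\lambda_*t+O(t^{1/2})$. Also
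$\frac d{dt}(b/|b|)=O(t^{-3/2})$, so the direction of $b$ converges. After a
rotation in $x'$,
\[
b=\frac{\be_1}{\lambda_*t}+O(t^{-3/2}).
\]
Now take $\rho=|x'|$ in \eqref{final}, and use
$\gamma_\rho=g_\rho^+-g_\rho^-/\Lambda$. This gives \eqref{law}. The middle
estimate in \eqref{final} gives the bound on $D\gamma$.

\medskip\noindent\emph{Step 7: $\gamma$ is $C^1$ near $0$.}
Let $\bar x$ be a free boundary point close to $0$. Suppose first that
$\bar x_n=0$. Steps 2 and 3 use only \eqref{cone} and the hypotheses of
Lemma~\ref{lem mono}, with $\vf$ as in Lemma~\ref{lem obstacle}. These hold at
$\bar x$ too, and the normalization at $\bar x$ preserves the interface. So the
Lipschitz constant of $\gamma$ on $B'_\rho(\bar x')$ tends to zero with $\rho$.

Suppose next that $\bar x_n\ne0$. Near $\bar x$ we have
$\operatorname{div}(ADv)=\hat h\one_{\{v>0\}}$, where
$\hat h=h+a_{nn}\vf''+(\operatorname{div}A)\cdot Dv$ is positive and H\"older
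continuous. For such equations with Lipschitz $A$, at each free boundary point
either the blow-ups are nonzero polynomials or the free boundary is a $C^1$
hypersurface nearby \cite{FGS15}. The first case is excluded, because by
\eqref{lip} the set $\{v=0\}$ contains a truncated cone with vertex $\bar x$.

The two cases together show that $D\gamma$ exists and is continuous near $0$.
\qed

\appendix
\section{Proof of Lemma \ref{lem mono}}

Since $v$ is nonnegative and $C^{1,1}$, we have $|Dv|^2\le Cv$ in $B_{R/2}$.
Together with $v_\rho(0)\le1$, this gives $|Dv_\rho|^2\le Cv_\rho\le C'$ in
$B_1$. In $O=B_1\cap\{v_\rho>0\}$ we have $P_\rho v_\rho\ge\inf h$, because
$\vf$ is convex. For $\theta$ close to one there is therefore $c_0>0$ such that
\[
P_\rho v_\rho^\theta=\theta v_\rho^{\theta-1}
\Big(P_\rho v_\rho-(1-\theta)\frac{Dv_\rho\cdot A(\rho x)Dv_\rho}{v_\rho}\Big)
\ge c_0v_\rho^{\theta-1}\qquad\text{in }O .
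\]
Choose $c_1>0$ with $c_0v_\rho^{\theta-1}\ge4c_1$ in $O$. Write
\[
\partial_qv_\rho=q_n\,\rho^{-1}\vf'(\rho x_n)+\rho^{-1}(\partial_qU)(\rho x).
\]
Since $A$ and $h$ are Lipschitz, $U$ is $W^{3,p}_{\loc}$ in $\{v>0\}$, and
$P\partial_qU=\partial_qh-\tr(\partial_qA\,D^2U)$ there. So $P_\rho$ of the
second term is at most $C\rho|q|\le C\rho^{1/2}$.

If $q_n>0$, the first term must be regularized. Let $\alpha=2\theta-1$, and
write $\rho^{-1}\vf'(\rho s)=\kappa\min(s,0)+\beta(s)$. Then
$[\beta']_\alpha\le C\rho^\alpha$. Let $\beta(s,\tau)$ be the convolution of
$\beta$ with an even mollifier of radius $\tau$. We have
\[
|\beta(s,\tau)-\beta(s)|\le C\rho^\alpha\tau^{1+\alpha},\qquad
|\partial_\tau\beta|\le C\rho^\alpha\tau^\alpha,\qquad
|D^2_{s,\tau}\beta|\le C\rho^\alpha\tau^{\alpha-1}.
\]
Put $\hat\beta(x)=\beta(x_n,\sqrt{v_\rho(x)})$. In $O$ we have
$|D\sqrt{v_\rho}|\le C$ and $|D^2\sqrt{v_\rho}|\le C/\sqrt{v_\rho}$. Hence
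\[
|\hat\beta-\beta(x_n)|\le C\rho^\alpha v_\rho^\theta,\qquad
|D^2\hat\beta|\le C\rho^\alpha v_\rho^{\theta-1}.
\]
If $q_n=0$, the terms containing $\kappa$, $\beta$ or $\hat\beta$ below are
absent.

Consider
\[
Y=\partial_qv_\rho+q_n(\hat\beta-\beta(x_n))+Z-v_\rho^\theta .
\]
It is continuous on $\overline O$ and vanishes where $v_\rho=0$. It is the sum
of the concave function $q_n\kappa\min(x_n,0)$ and a function
$Y_1\in W^{2,p}_{\loc}(O)$. For small $\rho$,
\[
P_\rho Y_1\le C\rho^{1/2}-(c_0-C\rho^\alpha)v_\rho^{\theta-1}\le-c_1 .
\]
Let $\eta=c_1/(4\sup\tr A)$ and $\eta_0=\eta/8$. The hypothesis of the lemma
gives $Y\ge-\eta/4$ on $\overline O$ for small $\rho$.

Suppose that $Y(\bar x)<0$ at some $\bar x\in O\cap B_{1/2}$. The function
$Y+\eta|x-\bar x|^2$ is nonnegative on $\partial O$, so it has an interior
minimum. Replace the concave term by an affine function that touches it from
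above at the minimum point. We obtain a $W^{2,p}_{\loc}$ function with a local
minimum, on which $P_\rho$ is at most $-c_1/2$ almost everywhere. This
contradicts Bony's maximum principle \cite{Bony67}.

Hence $Y\ge0$ in $O\cap B_{1/2}$, and there
\[
\partial_qv_\rho+Z\ge(1-C\rho^\alpha)v_\rho^\theta\ge\tfrac12v_\rho^\theta .
\]
On $\{v_\rho=0\}$ both sides vanish. \qed

\end{document}
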